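\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\expo}{\mathrm{exp}}
\DeclareMathOperator*{\argmax}{arg\,max}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Frequent evaluation and the ruin of sophisticated agents:\\ a sharp threshold in periodic portfolio selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

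\begin{document}
\maketitle

\begin{abstract}
We let the evaluation period tend to zero in the portfolio model of Hamaguchi and Tse, keeping the benchmark rate per unit of time fixed. The agent trades in a Black--Scholes market, has a piecewise power S-shaped utility with exponent $\alpha$, and discounts all periods after the current one by an extra factor $\beta$. Over a finite horizon a sophisticated agent has a unique equilibrium. We prove that it undergoes a phase transition at $\beta=\alpha/2$, for all values of the other parameters satisfying the usual well-posedness condition. If $\beta<\alpha/2$, wealth tends to zero at every positive time. If $\beta\geq\alpha/2$, wealth converges before the terminal date to a positive diffusion. Although the market is complete, this diffusion is partly driven by a Brownian motion independent of the stock. A naive agent has such a limit for every $\beta>0$. Over an infinite horizon, among equilibria that do not condition on past periods, ruinous ones exist exactly when $\beta<\alpha/2$, and all are ruinous below a second positive threshold.
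\end{abstract}

\noindent\textbf{Keywords:} portfolio selection, periodic evaluation, present bias, S-shaped utility, equilibrium, phase transition, diffusion limit.

\section{Introduction}

A manager whose performance is assessed at regular dates can improve the next assessment by gambling. The gamble erodes the capital on which later rewards are earned, and this prospect is what restrains the manager. Panageas and Westerfield \cite{PW09} identify such a restraint for high-water mark contracts. Tse and Zheng \cite{TZ23} study it for an agent who derives S-shaped utility from the performance of each period. Present bias weakens the restraint, and it is natural to ask whether it can remove it altogether.

Hamaguchi and Tse \cite{HT24} provide the framework for this question by adding quasi-hyperbolic discounting to the model of \cite{TZ23}. For a fixed period length $\tau$ they construct pre-committing, naive and sophisticated strategies. They show that a sophisticated agent attaches no more weight to future capital than a naive one. In their computations the two behave almost identically, and they suggest that the naive strategy may approximate the equilibrium. They leave the welfare cost of present bias for future work.

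We study the limit $\tau\to0$, which matters for two separate reasons. First, the frequency of evaluation is a central determinant of risk taking under loss aversion (Benartzi and Thaler \cite{BT95}). Second, $\tau$ is also the length of the agent's psychological present in \cite{HT24}. Letting the present shrink is the standard way to obtain a description of present bias that does not depend on the time step (\cite{LM03}, \cite{HL13}, \cite{LM23}).

Our contribution has two parts. The first is a sharp dichotomy. Let $\alpha\in(0,1)$ be the exponent of the utility function and $\beta\in(0,1]$ the present bias parameter. Fix a finite horizon $T$, so that the equilibrium is unique, and let $\tau\to0$ under Assumption \ref{ass} below. Theorem \ref{thm:finite} and Corollary \ref{cor:naive} give the following limits for wealth.
\begin{center}
\begin{tabular}{l|cc}
 & $0<\beta<\alpha/2$ & $\alpha/2\leq\beta\leq1$\\ \hline
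naive agent & positive diffusion on $[0,T)$ & positive diffusion on $[0,T)$\\
sophisticated agent & zero at every $t>0$ & positive diffusion on $[0,T)$
\end{tabular}
\end{center}
The threshold does not depend on the market, the degree of loss aversion, the benchmark rate or the long-run discount rate. Below it, awareness of one's own bias makes the difference between keeping the fund and losing all of it at once. Theorem \ref{thm:infinite} treats the infinite horizon and covers every equilibrium in the sense of \cite{HT24}, periodic or not. None is ruinous if $\beta\geq\alpha/2$. The one selected by long finite horizons is ruinous if $\beta<\alpha/2$. All are ruinous if $\beta$ is below a second threshold $\beta_*\in(0,\alpha/2)$.

The second part is the identification of the diffusion limits. Each has the form
\[
\frac{\rd X_t}{X_t}=(r+\phi p_t)\rd t+p_t\rd B_t+v_t\rd B^\perp_t,\qquad p_t>0,\quad v_t>0,
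\]
where $B$ drives the stock, $\phi>0$ is the Sharpe ratio and $B^\perp$ is an independent Brownian motion. Bets placed within periods thus add up to a noise that earns no risk premium. In this limit the informal ranking of risk profiles in \cite{HT24} becomes a strict ranking of tracking errors. We also determine the order of the welfare loss from sophistication and the width of the critical window.

A scaling argument explains the threshold. If a small fair bet is multiplied by $s$, its utility is multiplied by $s^\alpha$ and its cost in continuation value by about $s^2$. At the optimal scale the cost is therefore $\alpha/2$ times the utility. The preceding self counts this cost in full but discounts the utility by $\beta$. When $\beta<\alpha/2$, an additional period of small bets makes capital less valuable to earlier selves. The continuation value then never becomes large enough to keep the bets small.

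Proving that the threshold is sharp takes more, because the equilibrium passes through bets of all sizes between $1$ and $\sqrt\tau$ and could be trapped at any of them. For bets of order one we show that every optimal fair bet is negatively skewed on the logarithmic scale. From this we deduce that its cost is strictly less than $\alpha/2$ times its utility (Lemma \ref{lem:fair}). For smaller bets we derive a two-parameter expansion whose two correction terms are both positive (Proposition \ref{prop:mid}). This also settles the critical case $\beta=\alpha/2$.

Several ideas come from earlier work. The reduction to one-period problems and their solution by duality are due to \cite{TZ23} and \cite{HT24}, following \cite{BKP04}. In the consumption model of Harris and Laibson \cite{HL13}, the limit of a vanishing present is taken under the restriction that $1-\beta$ is smaller than relative risk aversion. That restriction is the closest analogue of our threshold known to us, but it concerns consumption and not risk taking. O'Donoghue and Rabin \cite{OR99} show that sophistication can do harm when rewards are immediate; see also \cite{Zh23}. Nutz and Zhang \cite{NZ19} give a stopping problem in which finite horizons select the inferior equilibrium. Under probability weighting it is naive gamblers who continue until ruin \cite{ES15}. The manipulation of performance measures by dynamic trading is studied in \cite{GISW07}, and an independent Brownian motion is a familiar limit of discretization errors \cite{Ro80}. Periodic evaluation has also been studied with ratio-type rewards, including the choice of the period length \cite{WYY23}, and with rebalancing costs \cite{PPE26}. We know of no earlier high-frequency limit for the models of \cite{TZ23} or \cite{HT24}.

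Section \ref{sec:model} sets out the model and Section \ref{sec:dp} reduces it to a scalar recursion. Section \ref{sec:one} analyzes the one-period problems for small $\tau$. The main theorems are proved in Section \ref{sec:main} and discussed in Section \ref{sec:disc}. Section \ref{sec:end} lists open questions, and three technical proofs are given in the appendices.

\section{The model}\label{sec:model}

\subsection{The economy and admissible strategies}

There is a money market account with rate $r\in\bR$ and a stock with $\rd S_t=\mu S_t\rd t+\sigma S_t\rd B_t$. Here $B$ is a Brownian motion with augmented filtration $(\cF_t)$. As in \cite{HT24}, the Sharpe ratio $\phi=(\mu-r)/\sigma$ is nonzero. After changing the sign of $B$ if necessary, we take $\phi>0$. The pricing kernel is $Z_t=\exp(-\phi B_t-(r+\phi^2/2)t)$.

Let $T\in(0,\infty]$ be the horizon, $\tau\in(0,1]$ the period length and $M=T/\tau\in\bN\cup\{\infty\}$ the number of periods. Wealth $X$ is self-financing and starts at $x>0$. During period $n$, which is $[n\tau,(n+1)\tau)$, the amount held in the stock is $\pi_tX_{n\tau}$. We use the admissible class of \cite{HT24}. On each period, $\pi$ is progressively measurable with respect to the increments of $B$ since the start of that period, is almost surely square integrable, and keeps wealth nonnegative. Gross returns of different periods are then independent. A strategy is \emph{periodic} if the same rule is used in every period.

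\subsection{Preferences}

At time $i\tau$ the agent receives $U(X_{i\tau}-\gamma X_{(i-1)\tau})$, where
\[
U(y)=y^\alpha\quad(y\geq0),\qquad U(y)=-k|y|^\alpha\quad(y<0),
\]
with $\alpha\in(0,1)$ and $k\geq0$. We will often use the identity $yU'(y)=\alpha U(y)$ for $y\neq0$. Given $X_{n\tau}$, the self who controls period $n$ has the objective
\begin{equation}\label{eq:J}
J_n=\bE\Big[e^{-\delta\tau}U(X_{(n+1)\tau}-\gamma X_{n\tau})+\beta\sum_{i=n+2}^{M}e^{-\delta(i-n)\tau}U(X_{i\tau}-\gamma X_{(i-1)\tau})\Big].
\end{equation}
Put
\[
\kappa=\frac{\alpha(1-\alpha)}2,\qquad m=\frac{\phi}{1-\alpha},\qquad h=\alpha r+\kappa m^2 .
\]
The number $m$ is the volatility of the Merton portfolio, and $2\kappa m=\alpha\phi$. Since $ZX$ is a supermartingale, H\"older's inequality gives
\begin{equation}\label{eq:merton}
\bE[X_{t'}^\alpha\mid\cF_t]\leq e^{h(t'-t)}X_t^\alpha,\qquad t\leq t'.
\end{equation}
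The following assumption is in force throughout. Its last part is the standing assumption of \cite{TZ23} and \cite{HT24}.

\begin{assum}\label{ass}
The benchmark is $\gamma=e^{g\tau}$ with $g\in\bR$. The parameters $r,\phi,\alpha,k,g,\delta,T$ do not depend on $\tau$. Unless stated otherwise, neither does $\beta\in(0,1]$. Finally, $\rho:=\delta-h>0$.
\end{assum}

The letters $c$ and $C$ denote positive constants that do not depend on $\tau$ and may change from line to line.

\subsection{Optimality criteria and limiting behavior}

We consider the three types of Strotz \cite{St56}. A \emph{pre-committing} agent maximizes $J_0$ over all periods. A \emph{naive} agent maximizes $J_n$ over all remaining periods at each date $n\tau$, and carries out the first period of that plan. A \emph{sophisticated} agent follows an \emph{equilibrium}. This is a strategy under which, for every $0\leq n<M$, no change confined to period $n$ increases $J_n$. An \emph{exponential discounter} is an agent with $\beta=1$.

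\begin{defi}
Consider a family of strategies indexed by small $\tau$, with wealth processes $X^\tau$. The family is \emph{ruinous} if there are $c,C>0$ such that
\[
\bE[(X^\tau_t)^\alpha]\leq Cx^\alpha e^{-ct/\tau}
\]
for all finite $t\in[0,T]$ and all small $\tau$. It \emph{survives} if $\liminf_{\tau\to0}\bE[(X_t^\tau)^\alpha]>0$ for every $t<T$.
\end{defi}

\section{Dynamic programming equation}\label{sec:dp}

Write the gross return of a period as $\gamma(1+\eta)$, and set
\[
N=\frac{B_\tau}{\sqrt\tau},\qquad L=e^{-\phi\sqrt\tau N-\phi^2\tau/2},\qquad b=e^{(r-g)\tau}-1,\qquad d=e^{-\delta\tau}\gamma^\alpha .
\]
The variable $\eta$ of an admissible strategy lies in
\[
\cH=\{\eta\ \cF_\tau\text{-measurable}:\ \eta\geq-1,\ \bE[L\eta]\leq b\}.
\]
Every $\eta\in\cH$ with $\bE[L\eta]=b$ is replicated by a unique admissible wealth process. As in \eqref{eq:merton},
\begin{equation}\label{eq:contr}
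d\,\bE[(1+\eta)^\alpha]\leq e^{-\rho\tau},\qquad\eta\in\cH.
\end{equation}
When $\tau$ varies, we regard functions of $N$ as functions of one fixed standard normal variable.

For a \emph{weight} $\theta\geq0$ and for $z>0$, define
\[
F_\theta(y)=U(y)+\theta(1+y)^\alpha,\qquad I_\theta(z)=\argmax_{y\geq-1}\{F_\theta(y)-zy\},\qquad\Phi_\tau(\theta)=\sup_{\eta\in\cH}\bE[F_\theta(\eta)].
\]
Apart from the uniformity in $\tau$, the next lemma is essentially contained in \cite{TZ23} and \cite{HT24}. It is proved in Appendix \ref{app:one}.

\begin{lemm}\label{lem:basic}
The problem $\Phi_\tau(\theta)$ has an almost surely unique maximizer $\eta=\eta_\tau(\theta)$. It is a nondecreasing function of $N$, and for some $\lambda>0$ it satisfies $\eta\in I_\theta(\lambda L)$ and $\bE[L\eta]=b$. For $\tau\leq1$ and $\theta$ in a bounded set, $\lambda$ stays in a compact subset of $(0,\infty)$ and $|\eta|\leq Ce^{C|N|}$. The functions
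\[
u_\tau(\theta)=\bE[U(\eta_\tau(\theta))],\qquad\xi_\tau(\theta)=\bE[(1+\eta_\tau(\theta))^\alpha]
\]
are continuous in $\theta$. The first is nonincreasing and the second is nondecreasing.
\end{lemm}

We say that a strategy \emph{has weights} $(\theta_n)$ if in period $n$ it replicates a copy of $\eta_\tau(\theta_n)$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_{\tau,\beta}(\theta)=d\,[\beta u_\tau(\theta)+\theta\xi_\tau(\theta)]=d\,[\beta\Phi_\tau(\theta)+(1-\beta)\theta\xi_\tau(\theta)].
\end{equation}
The second expression shows that $\Gamma=\Gamma_{\tau,\beta}$ is continuous and nondecreasing on $[0,\infty)$. Its iterates are denoted by $\Gamma^j$.

\begin{prop}\label{prop:dp}
Suppose that $u_\tau(0)>0$.
\begin{enumerate}
\item If $T<\infty$, there is exactly one equilibrium. It has weights $\theta_n=\Gamma^{M-1-n}(0)$.
\item If $T=\infty$, the equilibria are exactly the strategies with bounded weights $\theta_n\geq0$ satisfying $\theta_n=\Gamma(\theta_{n+1})$. The periodic ones correspond to the fixed points of $\Gamma$. There are a least and a greatest fixed point, $0<\theta^-_\tau\leq\theta^+_\tau<\infty$. Every equilibrium has $\theta^-_\tau\leq\theta_n\leq\theta^+_\tau$ for all $n$, and $\Gamma^j(0)\uparrow\theta^-_\tau$.
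\item The naive agent has weights $\beta\,\Gamma_{\tau,1}^{M-1-n}(0)$ if $T<\infty$. If $T=\infty$, the naive agent has the constant weight $\beta A_\expo$, where $A_\expo$ is the unique fixed point of $\Gamma_{\tau,1}$.
\end{enumerate}
\end{prop}

\begin{proof}
For any strategy let $u_n=\bE[U(\eta_n)]$, $\xi_n=\bE[(1+\eta_n)^\alpha]$ and
\begin{equation}\label{eq:W}
W_n=\sum_{n\leq j<M}d^{\,j-n+1}\xi_n\cdots\xi_{j-1}u_j .
\end{equation}
Since $|u_j|\leq k+\xi_j$, the sequence $(W_n)$ is bounded by \eqref{eq:contr}. Put $\theta_n=\beta W_{n+1}$, which does not depend on the choice made in period $n$. Homogeneity and independence give
\[
J_n=X_{n\tau}^\alpha\,d\,(u_n+\theta_n\xi_n),\qquad\theta_n=d\,(\beta u_{n+1}+\theta_{n+1}\xi_{n+1}).
\]
If $T<\infty$, then $\theta_{M-1}=0$. Part 1 follows by backward induction from Lemma \ref{lem:basic}, because $\Gamma\geq\Gamma(0)>0$.

Let $T=\infty$ and take an equilibrium. Put $\ell=\min\{0,\inf_n\theta_n\}$. Self $n+1$ could have chosen $\eta_\tau(0)$, so
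\[
\theta_n=\beta d\,(u_{n+1}+\theta_{n+1}\xi_{n+1})+(1-\beta)d\,\theta_{n+1}\xi_{n+1}\geq\beta d\,u_\tau(0)+e^{-\rho\tau}\ell .
\]
This rules out $\ell<0$. Hence self $n$ chooses $\eta_\tau(\theta_n)$, and $\theta_n=\Gamma(\theta_{n+1})$. Conversely, take a bounded nonnegative solution of this recursion and the strategy with these weights. Then $\theta_n-\beta W_{n+1}=d\xi_{n+1}(\theta_{n+1}-\beta W_{n+2})$. By \eqref{eq:contr} this bounded sequence vanishes, so the strategy is an equilibrium.

We have $\Gamma(\theta)\leq\beta d\,u_\tau(0)+e^{-\rho\tau}\theta$. Thus $\Gamma^j(0)$ increases to the least fixed point, and $\Gamma^j(K)$ decreases to the greatest one when $K$ is large. For large $K$ an equilibrium satisfies $\Gamma^j(0)\leq\theta_n\leq\Gamma^j(K)$ for all $j$. This proves part 2.

By \eqref{eq:contr}, $\Gamma_{\tau,1}=d\Phi_\tau$ is a contraction. The recursion $W_n=d(u_n+\xi_nW_{n+1})$ shows that the largest attainable value of $W_{n+1}$ is $\Gamma_{\tau,1}^{M-1-n}(0)$, or $A_\expo$ if $T=\infty$. A self who plans all remaining periods uses $\beta$ times this number as the current weight. This proves part 3.
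\end{proof}

The hypothesis $u_\tau(0)>0$ holds for all small $\tau$ by Proposition \ref{prop:bounded}. We call the periodic equilibria with weights $\theta_\tau^-$ and $\theta_\tau^+$ the \emph{least} and the \emph{greatest} equilibrium. The least one is the limit of the finite-horizon equilibria as $T\to\infty$.

\section{The one-period problems over a short period}\label{sec:one}

We need the sign of $\Gamma(\theta)-\theta$ in three regimes: $\theta$ bounded, $1\ll\theta\ll\tau^{\alpha/2-1}$, and $\theta$ of order $\tau^{\alpha/2-1}$.

\subsection{Bounded weights}

As $\tau\to0$ with $\theta$ bounded, the market offers only fair bets. The next inequality is the reason why the threshold does not depend on $k$.

\begin{lemm}\label{lem:fair}
Let $\theta,z>0$, and let $\eta$ have mean zero and take values in $I_\theta(z)$. Then $Y=1+\eta$ takes exactly two values $0<y_1<1<y_2$. They satisfy $y_1y_2<1$, and
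\begin{equation}\label{eq:fair}
0<\theta\,(1-\bE[Y^\alpha])<\frac\alpha2\,\bE[U(\eta)].
\end{equation}
\end{lemm}

\begin{proof}
Let $y-1\in I_\theta(z)$. The right derivative of $F_\theta$ is $+\infty$ at $-1$ and at $0$, so $y\notin\{0,1\}$ and
\begin{equation}\label{eq:foc1}
U'(y-1)+\alpha\theta y^{\alpha-1}=z .
\end{equation}
Multiplying by $(y-1)/\alpha$ gives
\begin{equation}\label{eq:euler1}
U(y-1)=\frac z\alpha(y-1)+\theta(y^{\alpha-1}-y^\alpha).
\end{equation}
The maximal value in the definition of $I_\theta(z)$ therefore equals $\theta y^{\alpha-1}+\frac{1-\alpha}\alpha z(y-1)$. This expression is strictly convex in $y$, so there are at most two maximizers. As $\bE[Y]=1$ and $Y\neq1$, there are exactly two, $y_1<1<y_2$. Equating the two values, and using \eqref{eq:foc1} at $y_1$ together with $U'\geq0$, we get
\[
\theta(y_1^{\alpha-1}-y_2^{\alpha-1})=\frac{1-\alpha}\alpha z(y_2-y_1)\geq(1-\alpha)\theta y_1^{\alpha-1}(y_2-y_1).
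\]
Consequently
\[
y_2-y_1\leq\frac{1-(y_1/y_2)^{1-\alpha}}{1-\alpha}<\log\frac{y_2}{y_1}<\frac{y_2-y_1}{\sqrt{y_1y_2}},
\]
where the last step is the inequality between the geometric and logarithmic means. Hence $y_1y_2<1$.

The first inequality in \eqref{eq:fair} is Jensen's inequality. For the second, \eqref{eq:euler1} gives
\[
\alpha\bE[U(\eta)]-2\theta(1-\bE[Y^\alpha])=\theta\,\bE[\psi(Y)],\qquad\psi(y)=\alpha y^{\alpha-1}+(2-\alpha)y^\alpha-2 .
\]
Let $\chi(y)=-(1+y)\log y$ and $c_\alpha=\alpha(1-\alpha)(2-\alpha)$. Then
\[
\psi''(y)=c_\alpha y^{\alpha-3}(1-y)\geq c_\alpha y^{-2}(1-y)=c_\alpha\chi''(y),\qquad y>0 .
\]
Since $\psi(1)=\chi(1)=0$, Jensen's inequality yields $\bE[\psi(Y)]\geq c_\alpha\bE[\chi(Y)]$. With $l_i=|\log y_i|$, a direct computation gives
\[
\bE[\chi(Y)]=\frac{(1-y_1)(y_2-1)}{y_2-y_1}\Big(l_1\coth\frac{l_1}2-l_2\coth\frac{l_2}2\Big).
\]
This is positive, because $l_1>l_2$ and $l\coth(l/2)$ is strictly increasing on $(0,\infty)$.
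\end{proof}

\begin{prop}\label{prop:bounded}
For every $K>0$ there is $c>0$ such that, for all small $\tau$, we have $c\leq u_\tau(0)\leq1/c$ and
\[
\xi_\tau(\theta)\leq1-c,\qquad\Gamma_{\tau,\beta}(\theta)-\theta\geq c\qquad\text{for all }\theta\in[0,K],\ \beta\in[\alpha/2-c,1].
\]
\end{prop}

\begin{proof}
Let $\tau_j\to0$ and $\theta_j\to\theta\in(0,\infty)$. By Lemma \ref{lem:basic} and Helly's selection theorem, along a subsequence the multipliers converge to some $z>0$ and $\eta_{\tau_j}(\theta_j)$ converges pointwise to some $\eta$. The convergence is dominated. Since $L\to1$ and $b\to0$, we have $\eta\in I_\theta(z)$ and $\bE[\eta]=0$. So every limit point $(u,\xi)$ of $(u_{\tau_j}(\theta_j),\xi_{\tau_j}(\theta_j))$ satisfies
\begin{equation}\label{eq:limitpt}
0<\theta(1-\xi)<\frac\alpha2u .
\end{equation}
Taking $\theta_j=K$ and using monotonicity, we obtain the bound on $\xi_\tau$ and the lower bound on $u_\tau(0)$. The upper bound on $u_\tau(0)$ follows from Lemma \ref{lem:basic}.

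If the last assertion failed, there would be $\tau_j\to0$, $\theta_j\to\theta\in[0,K]$ and $\beta_j\to\beta\geq\alpha/2$ with $\limsup_j(\Gamma_{\tau_j,\beta_j}(\theta_j)-\theta_j)\leq0$. If $\theta>0$, the limit points of this difference are $\beta u-\theta(1-\xi)$, which is positive by \eqref{eq:limitpt}. If $\theta=0$, the difference is at least $\beta_jd\,u_{\tau_j}(0)-\theta_j$, whose lower limit is positive. Both cases are contradictory.
\end{proof}

\subsection{Large weights}

For $\theta>0$ put
\begin{equation}\label{eq:scales}
s=\theta^{-1/(2-\alpha)},\qquad a=\frac{\sqrt\tau}s,\qquad\vt=\tau^{1-\alpha/2}\theta=a^{2-\alpha},\qquad w=\frac{\eta_\tau(\theta)}s .
\end{equation}
Here $s$ is the size of the bet, and $a$ compares the size of a market move with it. Let
\[
A(y)=1+\alpha y-(1+y)^\alpha .
\]
Then $0\leq A(y)\leq Cy^2$ on $[-1,\infty)$, and $A(y)\sim\kappa y^2$ as $y\to0$. The limit of $w$ is described by
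\[
P(q)=\argmax_{y\in\bR}\{U(y)-\kappa y^2+qy\},\qquad q\in\bR .
\]

\begin{lemm}\label{lem:P}
The correspondence $P$ is strictly increasing, has a closed graph and at most linear growth, and tends to $\pm\infty$ as $q\to\pm\infty$. It is single-valued except at one point $q_*$. There $P(q_*)=\{w_-,w_+\}$, where $w_-<0<w_+$ and $w_-+w_+<0$.
\end{lemm}

\begin{proof}
The maximal value $V(q)$ is positive, as small positive $y$ show. So $0\notin P(q)$, and every maximizer satisfies $2\kappa y=q+U'(y)$. This equation gives linear growth. It also determines $q$ from $y$, so the usual monotonicity of maximizers is strict. The graph is closed by continuity, and the limits at $\pm\infty$ follow because $V$ grows quadratically. Multiplying the first-order condition by $y$, we obtain
\begin{equation}\label{eq:euler2}
\alpha U(y)=2\kappa y^2-qy,\qquad(2-\alpha)\kappa y^2-(1-\alpha)qy-\alpha V(q)=0 .
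\end{equation}
Thus there are at most two maximizers. If there are two, they have opposite signs and their sum has the sign of $q$. By monotonicity and closedness, this happens exactly at the point $q_*$ where $P$ changes sign. Finally, $q_*=2\kappa w_--U'(w_-)<0$.
\end{proof}

For $a>0$ let $w^a=P(\alpha\phi aN+\nu)$, where $\nu$ is the unique number for which $\bE[w^a]=0$. Let $w^0$ be the nondecreasing function of $N$ that takes the values $w_\pm$ and has mean zero. The next lemma is proved in Appendix \ref{app:one}.

\begin{lemm}\label{lem:large}
Consider a sequence of pairs $(\tau,\theta)$ along which $s\to0$ and $a\to a_0\in[0,\infty)$. Then $w\to w^{a_0}$ in probability. Eventually $|w|\leq Ce^{C|N|}$ and $(1+sw)^{\alpha-1}\leq2L$, and
\begin{equation}\label{eq:foc2}
\frac{A'(sw)}s=U'(w)+\frac{\alpha(1-L)}s+\nu L
\end{equation}
for a bounded sequence of numbers $\nu$. Moreover, $a\mapsto w^a$ is continuous on $[0,\infty)$ in the norm $\|\cdot\|_j$ for every $1\leq j<\infty$.
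\end{lemm}

Define
\[
C_0=\bE[U(w^0)],\qquad C_1=-\frac{\kappa(2-\alpha)}6\,\bE[(w^0)^3],\qquad C_2=\frac{\alpha\phi}2\,\bE[Nw^0].
\]
All three constants are positive. Indeed, \eqref{eq:euler2} gives $\alpha C_0=2\kappa\bE[(w^0)^2]$. Next, $\bE[(w^0)^3]=|w_-|w_+(w_-+w_+)<0$. Finally, $w^0$ is a nondecreasing and nonconstant function of $N$.

\begin{prop}[Intermediate weights]\label{prop:mid}
As $(s,a)\to(0,0)$,
\begin{align}
\frac{\Gamma_{\tau,\beta}(\theta)-\theta}{d\,s^\alpha}&=\Big(\beta-\frac\alpha2\Big)(C_0+o(1))+s\,(C_1+o(1))+a\,(C_2+o(1)),\label{eq:expansion}\\
1-d\,\xi_\tau(\theta)&=s^2\Big(\frac{\alpha C_0}2+o(1)\Big).\label{eq:ximid}
\end{align}
The terms $o(1)$ do not depend on $\beta$.
\end{prop}

\begin{proof}
Write $\eta=sw$ and $Q=\alpha\bE[(1-L)w]/s$. We have $(1-L)/\sqrt\tau\to\phi N$ and $|1-L|\leq C\sqrt\tau e^{C|N|}$, so Lemma \ref{lem:large} gives $Q/a\to2C_2$. The budget equation $\bE[L\eta]=b$ yields
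\begin{equation}\label{eq:xi}
\xi_\tau(\theta)=1+\alpha b+s^2Q-\bE[A(\eta)].
\end{equation}
Both $b$ and $1-d$ are $O(\tau)=O(a^2s^2)$, and $s^{-2}\bE[A(\eta)]\to\kappa\bE[(w^0)^2]=\alpha C_0/2$. This proves \eqref{eq:ximid}. Since $\theta=s^{\alpha-2}$, it also follows that
\[
\frac{\Gamma(\theta)-\theta}{d\,s^\alpha}=\beta\,\bE[U(w)]-\frac{\bE[A(\eta)]}{s^2}+Q+O(a^2).
\]
Multiplying \eqref{eq:foc2} by $w$ and taking expectations gives
\[
\alpha\bE[U(w)]=\frac{\bE[\eta A'(\eta)]}{s^2}-Q-\frac{\nu b}s .
\]
Combining the last two displays, we find
\[
\frac{\Gamma(\theta)-\theta}{d\,s^\alpha}=\Big(\beta-\frac\alpha2\Big)\bE[U(w)]+\frac1{s^2}\,\bE\Big[\frac{\eta A'(\eta)}2-A(\eta)\Big]+\frac Q2+O(a^2).
\]
Here $\bE[U(w)]\to C_0$. Taylor's formula near zero and a crude bound elsewhere give
\[
\Big|\frac{yA'(y)}2-A(y)+\frac{\kappa(2-\alpha)}6y^3\Big|\leq Cy^4\big(1+(1+y)^{\alpha-1}\big),\qquad y>-1 .
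\]
By the bounds in Lemma \ref{lem:large}, the second term is therefore $s(C_1+o(1))$.
\end{proof}

We turn to weights of order $\tau^{\alpha/2-1}$. For $\vt>0$ put $\zeta_\vt=w^a/a$ with $a=\vt^{1/(2-\alpha)}$, and define
\begin{equation}\label{eq:limitdata}
\begin{gathered}
p(\vt)=\bE[N\zeta_\vt],\qquad v(\vt)=\big(\bE[\zeta_\vt^2]-p(\vt)^2\big)^{1/2},\qquad\bar u(\vt)=\bE[U(\zeta_\vt)],\\
R(\vt)=\rho+\kappa\big[(p(\vt)-m)^2+v(\vt)^2\big],\qquad f_\beta(\vt)=\beta\bar u(\vt)-\vt R(\vt).
\end{gathered}
\end{equation}
These functions are continuous by Lemma \ref{lem:large}. The discrete counterpart of $f_\beta$ is
\[
f^\tau_\beta(\vt)=\tau^{-\alpha/2}\big(\Gamma_{\tau,\beta}(\theta)-\theta\big),\qquad\theta=\tau^{\alpha/2-1}\vt .
\]

\begin{prop}[Diffusive weights]\label{prop:diff}
Let $\theta=\tau^{\alpha/2-1}\vt$ and $\tau\to0$. Locally uniformly in $\vt\in(0,\infty)$, we have $\|\eta_\tau(\theta)/\sqrt\tau-\zeta_\vt\|_j\to0$ for every $1\leq j<\infty$, and
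\[
\frac{\bE[\eta_\tau(\theta)]}\tau\to r-g+\phi p,\qquad\frac{u_\tau(\theta)}{\tau^{\alpha/2}}\to\bar u,\qquad\frac{1-d\,\xi_\tau(\theta)}\tau\to R,\qquad f_\beta^\tau\to f_\beta .
\]
\end{prop}

\begin{proof}
It suffices to argue along sequences on which $\vt$ converges in $(0,\infty)$. Since $\eta/\sqrt\tau=w/a$, Lemma \ref{lem:large} gives the convergence of $\eta/\sqrt\tau$ and of $u_\tau$. The limit of the mean follows from $\bE[\eta]=b+\bE[(1-L)\eta]$. Next, $1-\xi_\tau=\bE[A(\eta)]-\alpha\bE[\eta]$ and $(1-d)/\tau\to\delta-\alpha g$. Hence
\[
\frac{1-d\xi_\tau}\tau\to\delta-\alpha r-\alpha\phi p+\kappa(p^2+v^2)=R .
\]
The last limit follows from \eqref{eq:Gamma}.
\end{proof}

\begin{lemm}\label{lem:limit}
We have $p>0$ and $v>0$, and $p(\vt)\to\infty$ as $\vt\to0$. The functions $\bar u$, $R$ and $f_1$ are strictly decreasing, and $f_\beta(\vt)\to-\infty$ as $\vt\to\infty$. Moreover,
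\begin{gather}
\alpha\bar u(\vt)=2\vt\,\big[R(\vt)+\kappa m(p(\vt)-m)-\rho\big],\label{eq:virial}\\
f_\beta(\vt)-f_\beta(\vt')\leq(\vt'-\vt)R(\vt)\qquad\text{for }\vt<\vt',\label{eq:onesided}\\
f_\beta(\beta\vt)<\beta f_1(\vt)\qquad\text{for }\beta<1 .\label{eq:compare}
\end{gather}
\end{lemm}

\begin{proof}
The variable $\zeta_\vt$ is strictly increasing in $N$, so $p>0$. It avoids the interval $(w_-/a,w_+/a)$, so it is not a multiple of $N$, and $v>0$. As $a\to0$ we have $ap\to\bE[Nw^0]>0$. Taking expectations in the first identity of \eqref{eq:euler2} gives $\alpha\bar u=2\kappa\vt(v^2+p^2-mp)$, which is \eqref{eq:virial}.

By pointwise maximization, $w^a$ is the unique maximizer of $\bE[U(w)-\kappa w^2+\alpha\phi aNw]$ among square integrable $w$ with mean zero. After rescaling, $\zeta_\vt$ is the unique maximizer of
\[
\bE[U(\zeta)]-\vt\big(\rho+\kappa\bE[(\zeta-mN)^2]\big)
\]
in the same class, and the maximum is $f_1(\vt)$. Different values of $\vt$ have different maximizers, since the essential infimum of the positive values of $\zeta_\vt$ is $w_+/a$. Thus
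\begin{equation}\label{eq:revealed}
\bar u(\vt')-\vt R(\vt')<f_1(\vt)\qquad\text{for }\vt'\neq\vt .
\end{equation}
The choice $\vt'=\beta\vt$ gives \eqref{eq:compare}. For $\vt<\vt'$, \eqref{eq:revealed} gives $f_1(\vt')<f_1(\vt)$. Applied in both directions, it also gives
\[
\vt\,(R(\vt)-R(\vt'))<\bar u(\vt)-\bar u(\vt')<\vt'(R(\vt)-R(\vt')).
\]
So $R$ and $\bar u$ are strictly decreasing, and the right-hand inequality implies \eqref{eq:onesided}. Finally, $f_\beta(\vt)\leq\beta\bar u(1)-\rho\vt$ for $\vt\geq1$.
\end{proof}

\section{The limit of frequent evaluation}\label{sec:main}

We first combine the three regimes. Put $\omega=(1-\alpha)/(2-\alpha)\in(0,1)$.

\begin{lemm}\label{lem:sign}
The following statements hold for all small $\tau$, with positive constants independent of $\tau$.
\begin{enumerate}
\item There are $c$ and $\vt_0$ such that, for all $\beta\in[\alpha/2,1]$, we have $f_\beta^\tau(0)\geq c$ and $f^\tau_\beta(\vt)\geq c\vt^\omega$ on $[0,\vt_0]$.
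\item If $\beta<\alpha/2$, there are $K$ and $\vt_0$ such that $\Gamma_{\tau,\beta}(\theta)<\theta$ for $K\leq\theta\leq\vt_0\tau^{\alpha/2-1}$.
\item There is $\bar\vt$ such that $f_\beta^\tau<0$ on $[\bar\vt,\infty)$ for all $\beta\in(0,1]$.
\end{enumerate}
\end{lemm}

\begin{proof}
For small $\ep\in(0,1)$ put $K=\ep^{\alpha-2}$ and $\vt_0=\ep^{2-\alpha}$. The range $K\leq\theta\leq\vt_0\tau^{\alpha/2-1}$ is exactly the range in which $s\leq\ep$ and $a\leq\ep$. If $\beta<\alpha/2$ and $\ep$ is small enough, the right side of \eqref{eq:expansion} is negative there. This proves part 2.

If $\beta\geq\alpha/2$ and $\ep$ is small enough, the right side is at least $C_2a/2$. Since $s^\alpha\tau^{-\alpha/2}=a^{-\alpha}$, we get $f_\beta^\tau\geq ca^{1-\alpha}=c\vt^\omega$ in this range. For $\theta\leq K$, Proposition \ref{prop:bounded} gives $f^\tau_\beta\geq c\tau^{-\alpha/2}\geq c$. This proves part 1.

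For $\vt\geq1$ we have $u_\tau(\theta)\leq u_\tau(\tau^{\alpha/2-1})\leq C\tau^{\alpha/2}$. By \eqref{eq:contr}, $f^\tau_\beta(\vt)\leq C-\vt(1-e^{-\rho\tau})/\tau$. This proves part 3.
\end{proof}

Let $\vt(\cdot)$ be a continuous positive function on $[0,T)$. We say that wealth has the \emph{diffusion limit with profile} $\vt(\cdot)$ if, for every $t_0<T$, the pair $(B,X^\tau)$ converges in law in $C([0,t_0];\bR^2)$ to $(B,X)$, where $X_0=x$ and
\begin{equation}\label{eq:sde}
\frac{\rd X_t}{X_t}=\big(r+\phi\,p(\vt(t))\big)\rd t+p(\vt(t))\rd B_t+v(\vt(t))\rd B^\perp_t .
\end{equation}
Here $B^\perp$ is a Brownian motion independent of $B$. The process $X$ is strictly positive, so such a family survives by Fatou's lemma. The next lemma is proved in Appendix \ref{app:wealth}.

\begin{lemm}\label{lem:wealth}
Consider a family of strategies with weights $(\theta^\tau_n)$.
\begin{enumerate}
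\item If $\theta_n^\tau\leq K$ for all $n$ and all small $\tau$, the family is ruinous.
\item If $\theta_n^\tau\geq c\tau^{\alpha/2-1}$ for all $n$ and all small $\tau$, the family survives.
\item If $\max_{n\tau\leq t_0}|\tau^{1-\alpha/2}\theta^\tau_n-\vt(n\tau)|\to0$ for every $t_0<T$, wealth has the diffusion limit with profile $\vt(\cdot)$.
\end{enumerate}
\end{lemm}

\begin{theo}[Sophisticated agent, finite horizon]\label{thm:finite}
Let $T<\infty$ and $\tau=T/M\to0$. For small $\tau$ the equilibrium is unique, and the following dichotomy holds.
\begin{enumerate}
\item If $\beta<\alpha/2$, the equilibrium is ruinous.
\item If $\beta\geq\alpha/2$, equilibrium wealth has the diffusion limit with profile $t\mapsto\Theta_\beta(T-t)$. Here $\Theta_\beta(t)$ is the unique number below the first positive zero of $f_\beta$ such that
\begin{equation}\label{eq:Theta}
\int_0^{\Theta_\beta(t)}\frac{\rd\vt}{f_\beta(\vt)}=t .
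\end{equation}
\end{enumerate}
\end{theo}

\begin{proof}
Uniqueness follows from Propositions \ref{prop:dp} and \ref{prop:bounded}. If $\beta<\alpha/2$, part 2 of Lemma \ref{lem:sign} gives $\Gamma(K)<K$ for small $\tau$. Since $\Gamma$ is nondecreasing, $\Gamma^j(0)\leq K$ for every $j$. Part 1 now follows from Lemma \ref{lem:wealth}.

Let $\beta\geq\alpha/2$. Letting $\tau\to0$ in part 1 of Lemma \ref{lem:sign} gives $f_\beta(\vt)\geq c\vt^\omega$ on $(0,\vt_0]$. So $1/f_\beta$ is integrable at zero, and by Lemma \ref{lem:limit} the function $f_\beta$ has a first positive zero $\vt^\circ$. By \eqref{eq:onesided}, $f_\beta(\vt)\leq(\vt^\circ-\vt)R(\vt)$ for $\vt<\vt^\circ$, so the integral of $1/f_\beta$ diverges at $\vt^\circ$. Hence \eqref{eq:Theta} defines an increasing homeomorphism $\Theta_\beta:[0,\infty)\to[0,\vt^\circ)$.

Put $z_j=\tau^{1-\alpha/2}\Gamma^j(0)$. This sequence is nondecreasing, and
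\[
z_0=0,\qquad z_{j+1}=z_j+\tau f_\beta^\tau(z_j),\qquad z_{j+1}-z_j\leq\tau^{1-\alpha/2}d\,u_\tau(0)\leq C\tau^{1-\alpha/2}.
\]
For $0<y<\vt^\circ$ let $t_\tau(y)=\tau\cdot\#\{j\geq0:z_j<y\}$. We claim that
\begin{equation}\label{eq:hit}
t_\tau(y)\to\int_0^y\frac{\rd\vt}{f_\beta(\vt)} .
\end{equation}
Fix $0<y_0<\min\{y,\vt_0\}$. Since $z_1\geq c\tau$, the points $z_j<y_0$ with $j\geq1$ lie in $O(\log(1/\tau))$ of the intervals $[2^{-i}y_0,2^{1-i}y_0)$, $i\geq1$. By part 1 of Lemma \ref{lem:sign}, the $i$-th interval contains at most $1+(2^{-i}y_0)^{1-\omega}/(c\tau)$ of these points. Therefore
\[
t_\tau(y_0)\leq O(\tau\log(1/\tau))+Cy_0^{1-\omega},
\]
with $C$ independent of $y_0$. On $[y_0,y]$ the functions $f_\beta^\tau$ converge uniformly to the positive continuous function $f_\beta$. Hence
\[
t_\tau(y)-t_\tau(y_0)=\sum_{j:\ y_0\leq z_j<y}\frac{z_{j+1}-z_j}{f^\tau_\beta(z_j)}\to\int_{y_0}^y\frac{\rd\vt}{f_\beta(\vt)},
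\]
because the mesh tends to zero. Letting $y_0\to0$ proves \eqref{eq:hit}.

Inverting \eqref{eq:hit} gives
\begin{equation}\label{eq:flow}
\tau^{1-\alpha/2}\,\Gamma^{\lfloor t/\tau\rfloor}(0)\to\Theta_\beta(t).
\end{equation}
The convergence is locally uniform in $t\geq0$, since the functions are monotone and the limit is continuous. The equilibrium weights are $\Gamma^{M-1-n}(0)$, so part 3 of Lemma \ref{lem:wealth} completes the proof.
\end{proof}

For the infinite horizon, define $\beta_*$ by
\[
\frac1{\beta_*}=\sup_{\vt>0}\frac{\bar u(\vt)}{\vt R(\vt)} .
\]

\begin{theo}[Sophisticated agent, infinite horizon]\label{thm:infinite}
Let $T=\infty$ and $\tau\to0$. Then
\begin{equation}\label{eq:betastar}
\frac{\alpha\sqrt{\delta-h}}{\sqrt{\delta-h}+\sqrt{\delta-\alpha r}}\leq\beta_*<\frac\alpha2,
\end{equation}
and the following statements hold.
\begin{enumerate}
\item If $\beta\geq\alpha/2$, every family of equilibria survives.
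\item If $\beta<\alpha/2$, the least equilibrium is ruinous.
\item If $\beta>\beta_*$, the greatest equilibrium survives.
\item If $\beta<\beta_*$, every family of equilibria is ruinous.
\end{enumerate}
For periodic equilibria in case 1, and for the greatest equilibrium in case 3, every sequence $\tau\to0$ has a subsequence along which wealth has a diffusion limit. Its profile is a constant $\hat\vt>0$ with $f_\beta(\hat\vt)=0$.
\end{theo}

\begin{proof}
By \eqref{eq:virial},
\[
\frac{\bar u}{\vt R}=\frac2\alpha\Big(1+\frac{\kappa m(p-m)-\rho}R\Big).
\]
Since $p\to\infty$ as $\vt\to0$, the right side exceeds $2/\alpha$ for small $\vt$. So $\beta_*<\alpha/2$. We also have $R\geq\rho+\kappa(p-m)^2$ and
\[
\max_{y\in\bR}\frac{\kappa my-\rho}{\rho+\kappa y^2}=\frac12\Big(\sqrt{1+\kappa m^2/\rho}-1\Big)>0 .
\]
As $\rho+\kappa m^2=\delta-\alpha r$, this gives the lower bound in \eqref{eq:betastar}.

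By Proposition \ref{prop:dp} and Lemma \ref{lem:wealth}, it remains to locate $\theta^\pm_\tau$. In case 1, part 1 of Lemma \ref{lem:sign} gives $\theta^-_\tau\geq\vt_0\tau^{\alpha/2-1}$. In case 2, part 2 of that lemma gives $\theta_\tau^-\leq K$. In case 3 there is $\vt_1>0$ with $f_\beta(\vt_1)>0$. Then $f^\tau_\beta(\vt_1)>0$ for small $\tau$, so $\theta_\tau^+\geq\vt_1\tau^{\alpha/2-1}$. In case 4 we have $f_\beta<0$ on $(0,\infty)$, so $f^\tau_\beta<0$ on $[\vt_0,\bar\vt]$ for small $\tau$. Together with parts 2 and 3 of Lemma \ref{lem:sign}, this shows that $\Gamma(\theta)<\theta$ for all $\theta\geq K$. Hence $\theta^+_\tau\leq K$.

In the last assertion the rescaled weights are zeros of $f^\tau_\beta$. They are bounded away from zero, as just shown, and bounded above by $\bar\vt$. By Proposition \ref{prop:diff} their limit points are zeros of $f_\beta$, and part 3 of Lemma \ref{lem:wealth} applies.
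\end{proof}

\begin{cor}[Naive agent and exponential discounter]\label{cor:naive}
Let $\beta\in(0,1]$ be arbitrary. The wealth of the naive agent has a diffusion limit. Its profile is $\beta\,\Theta_1(T-t)$ if $T<\infty$. If $T=\infty$ it is the constant $\beta\vt_\expo$, where $\vt_\expo$ is the unique positive zero of $f_1$.
\end{cor}

\begin{proof}
For $T<\infty$, use \eqref{eq:flow} with $\beta=1$. For $T=\infty$, the proof of Theorem \ref{thm:infinite} with $\beta=1$ shows that $\tau^{1-\alpha/2}A_\expo$ stays in a compact subset of $(0,\infty)$ and that its limit points are zeros of $f_1$. There is only one such zero by Lemma \ref{lem:limit}. In both cases we conclude by part 3 of Proposition \ref{prop:dp} and part 3 of Lemma \ref{lem:wealth}.
\end{proof}

A pre-committing agent acts like the naive agent in the first period and like the exponential discounter afterwards. The first period is negligible in the limit, so this agent has the same limit as the exponential discounter.

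\section{Discussion and comparative statics}\label{sec:disc}

Throughout this section $T=\infty$.

\subsection{Risk taking and welfare}

In \eqref{eq:sde}, $p/\sigma$ is the effective fraction of wealth held in the stock. It is positive for every value of $k$. The withdrawal from stocks under frequent evaluation described in \cite{BT95} therefore does not occur here. An agent who trades between evaluations can turn the stock into negatively skewed bets with positive expected utility. These bets leave the residual volatility $v$, which is present even when $\beta=1$.

The quantity
\[
\Delta(\vt)=(p(\vt)-m)^2+v(\vt)^2
\]
is the variance rate of log wealth relative to the Merton portfolio, that is, the squared tracking error. As in \cite{OR99}, we measure welfare by the long-run criterion obtained by setting $\beta=1$ in $J_0$. It equals $W_0x^\alpha$, with $W_0$ as in \eqref{eq:W}.

\begin{prop}\label{prop:welfare}
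Let $\beta<1$.
\begin{enumerate}
\item Every positive zero $\hat\vt$ of $f_\beta$ satisfies $\Delta(\hat\vt)>\Delta(\beta\vt_\expo)>\Delta(\vt_\expo)>0$. Its coefficients $p=p(\hat\vt)$ and $v=v(\hat\vt)$ obey the following relation, which does not involve $k$ or $g$:
\[
\Big(\frac{2\beta}\alpha-1\Big)(v^2+p^2-mp)+m(p-m)=\frac{\delta-h}\kappa .
\]
\item As $\tau\to0$, the quantity $\tau^{1-\alpha/2}W_0$ tends to $\vt_\expo$ for the exponential discounter and to $\bar u(\beta\vt_\expo)/R(\beta\vt_\expo)>0$ for the naive agent. For the least equilibrium, $W_0$ is of exact order $\tau^{\alpha/2-1}$ if $\beta\geq\alpha/2$, and of exact order $1$ if $\beta<\alpha/2$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq:compare}, $f_1(\hat\vt/\beta)>0$, so $\hat\vt<\beta\vt_\expo<\vt_\expo$. This is the limiting form of the ordering of weights in \cite[Proposition 6.1]{HT24}. The function $\Delta=(R-\rho)/\kappa$ is positive and strictly decreasing by Lemma \ref{lem:limit}. The displayed relation is the equation $f_\beta(\hat\vt)=0$ combined with \eqref{eq:virial}.

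A strategy with constant weight $\theta$ has $W_0=d\,u_\tau(\theta)/(1-d\,\xi_\tau(\theta))$. The two limits follow from Proposition \ref{prop:diff}. The second is positive because $\bar u(\beta\vt_\expo)>\bar u(\vt_\expo)=\vt_\expo R(\vt_\expo)>0$. For the least equilibrium, $W_0=\theta^-_\tau/\beta\geq d\,u_\tau(0)\geq c$. The remaining bounds on $\theta^-_\tau$ were obtained in the proof of Theorem \ref{thm:infinite}.
\end{proof}

So for $\beta<\alpha/2$, the naive strategy achieves the welfare of the least equilibrium with a fraction of the initial capital of order $\tau^{1/\alpha-1/2}$. In this range it is not an approximation of that equilibrium. Theorem \ref{thm:infinite} also shows that, for $\beta_*<\beta<\alpha/2$ and small $\tau$, a ruinous and a surviving periodic equilibrium coexist. The uniqueness conjectured after \cite[Proposition 5.4]{HT24} thus does not hold there, which is one reason to state the dichotomy over a finite horizon as well.

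\subsection{The critical window}

The estimate $\alpha=0.88$ of Tversky and Kahneman \cite{TK92} places the threshold at $\beta=0.44$. The base case of \cite{HT24}, with $\alpha=0.5$ and $\beta=0.4$, lies above its threshold of $0.25$. At a positive $\tau$ the transition takes place somewhat below $\alpha/2$, and the gap closes slowly.

\begin{prop}\label{prop:window}
Let $\beta=\alpha/2-z\tau^{1/4}$ with $z\geq0$ fixed, and put $z_*=2\sqrt{C_1C_2}/C_0$. If $z<z_*$, every family of equilibria survives. If $z>z_*$, the least equilibrium satisfies $\bE[(X^\tau_t)^\alpha]\leq Cx^\alpha e^{-ct/\sqrt\tau}$ for all $t\geq0$ and all small $\tau$.
\end{prop}

\begin{proof}
Since $sa=\sqrt\tau$, we have $C_1s+C_2a\geq C_0z_*\tau^{1/4}$, with equality at $s=\sqrt{C_2/C_1}\,\tau^{1/4}$.

If $z<z_*$, there is $\ep>0$ such that the right side of \eqref{eq:expansion} is positive whenever $s\leq\ep$ and $a\leq\ep$. Proposition \ref{prop:bounded} covers the range $\theta\leq\ep^{\alpha-2}$. Hence $\theta^-_\tau\geq\ep^{2-\alpha}\tau^{\alpha/2-1}$, and Lemma \ref{lem:wealth} applies.

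If $z>z_*$, let $\theta$ correspond to the minimizing value of $s$. Then $(s,a)\to(0,0)$, and $\Gamma(\theta)<\theta$ for small $\tau$. So $\theta^-_\tau\leq\theta$, and \eqref{eq:ximid} gives $\gamma^\alpha\xi_\tau(\theta^-_\tau)\leq1-c\sqrt\tau$. Multiplying over the periods and using \eqref{eq:merton} gives the bound.
\end{proof}

\subsection{A present that lasts for many periods}

The threshold does not rely on the present being exactly one evaluation period. Replace the discounting in \eqref{eq:J} by the factor $e^{-\delta t}$ for delays $t\leq\ell$ and $\beta e^{-\delta t}$ for delays $t>\ell$. Each self still controls one period.

\begin{prop}\label{prop:long}
Let $\ell=(n_\tau+1)\tau$, where the integers $n_\tau$ satisfy $n_\tau\to\infty$ and $\ell\to0$ as $\tau\to0$. If $\beta\geq\alpha/2$, every family of periodic equilibria survives. If $\beta<\alpha/2$, there is a family of periodic equilibria with
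\[
\frac{\bE[(X_\ell^\tau)^\alpha]}{x^\alpha}\to\frac{1-\alpha/2}{1-\beta}<1,
\]
and for this family $\bE[(X^\tau_t)^\alpha]\to0$ for every $t>0$.
\end{prop}

\begin{proof}
Suppose that all later selves use a rule with $\bE[U(\eta)]=u$ and $\bE[(1+\eta)^\alpha]=\xi$. Summing a geometric series shows that the weight of the current self is
\[
\tilde\beta\,\frac{du}{1-d\xi},\qquad\text{where }\tilde\beta=1-(1-\beta)(d\xi)^{n_\tau}\in[\beta,1].
\]
So a periodic strategy is an equilibrium if and only if it is an equilibrium of the original model with parameter $\tilde\beta$. If $\beta\geq\alpha/2$, part 1 of Lemma \ref{lem:sign} shows that its weight is at least $\vt_0\tau^{\alpha/2-1}$, and it survives.

Let $\beta<\alpha/2$. Take $s=z/\sqrt{n_\tau}$ with $z$ in a compact subset of $(0,\infty)$, and evaluate $\tilde\beta$ at $\xi=\xi_\tau(\theta)$. Then $s\to0$ and $a=\sqrt{\tau n_\tau}/z\to0$. By Proposition \ref{prop:mid}, uniformly in $z$,
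\[
(d\xi_\tau(\theta))^{n_\tau}\to e^{-\alpha C_0z^2/2},\qquad\frac{\Gamma_{\tau,\tilde\beta}(\theta)-\theta}{d\,s^\alpha}\to C_0\Big(1-\frac\alpha2-(1-\beta)e^{-\alpha C_0z^2/2}\Big).
\]
The last expression changes sign at a unique $z_0>0$. By the intermediate value theorem there are periodic equilibria with $z\to z_0$. For these, $\bE[(X^\tau_\ell)^\alpha]/x^\alpha=e^{\delta\ell}(d\xi_\tau)^{n_\tau+1}$ has the stated limit. The last assertion follows from independence, $\ell\to0$ and \eqref{eq:merton}.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Under frequent evaluation, the value of future rewards restrains a naive agent for every $\beta>0$. Over a finite horizon it restrains a sophisticated agent if and only if $\beta\geq\alpha/2$. When the restraint holds, gambling within periods remains visible as volatility that is independent of the market.

Some questions remain open. We have not determined whether a surviving equilibrium exists at $\beta=\beta_*$, or how many zeros $f_\beta$ has. Our infinite-horizon results do not cover strategies that punish earlier deviations. The bets that we describe also require frictionless trading and unrestricted leverage. It would be useful to know how large a trading cost, or how tight a leverage limit, is needed to prevent ruin at a given frequency of evaluation.

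\appendix

\section{Proofs for the one-period problems}\label{app:one}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The set $I_\theta(z)$ is nonempty, has a closed graph in $(\theta,z)$ and is nonincreasing in $z$. It is therefore a singleton for all but countably many $z$. Let $y\in I_\theta(z)$. If $y>0$, the first-order condition gives $z\leq\alpha(1+\theta)y^{\alpha-1}$. So in all cases
\begin{equation}\label{eq:Ibound}
-1\leq y\leq\big(\alpha(1+\theta)/z\big)^{1/(1-\alpha)} .
\end{equation}
Comparing $y$ with $-1$, and then with an arbitrary $y'>0$, gives
\[
z(1+y)\leq F_\theta(y)+k,\qquad(1+\theta)(1+y)^\alpha\geq F_\theta(y)\geq(y')^\alpha-z(1+y').
\]
Thus $y\to-1$ as $z\to\infty$ and $y\to\infty$ as $z\to0$, uniformly for bounded $\theta$.

For $\tau\leq1$ we have $e^{-\phi|N|-\phi^2/2}\leq L\leq e^{\phi|N|}$, and $L$ has no atoms. Hence $\lambda\mapsto\bE[L(1+I_\theta(\lambda L))]$ is continuous. It tends to $\infty$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$, uniformly for $\tau\leq1$ and bounded $\theta$. So it equals $1+b\in[e^{-|r-g|},e^{|r-g|}]$ at some $\lambda$, which lies in a compact set as claimed. Put $\eta=\max I_\theta(\lambda L)$. This is nondecreasing in $N$, and \eqref{eq:Ibound} gives $|\eta|\leq Ce^{C|N|}$. For $\eta'\in\cH$,
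\[
\bE[F_\theta(\eta')]\leq\bE[F_\theta(\eta)]+\lambda\bE[L(\eta'-\eta)]\leq\bE[F_\theta(\eta)].
\]
Equality forces $\eta'\in I_\theta(\lambda L)$, and so $\eta'=\eta$, almost surely.

Let $\theta_j\to\theta$ with $\tau$ fixed. Along a subsequence the multipliers converge. The maximizers then converge almost surely, with domination, to a variable that satisfies the pointwise condition and the budget equation for $\theta$. That variable is $\eta_\tau(\theta)$, which proves continuity. Finally, for $\theta<\theta'$ optimality gives
\[
\theta\,(\xi_\tau(\theta')-\xi_\tau(\theta))\leq u_\tau(\theta)-u_\tau(\theta')\leq\theta'(\xi_\tau(\theta')-\xi_\tau(\theta)),
\]
and both monotonicity statements follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:large}]
Note that $\tau=a^2s^2\to0$. For $s\leq1$ and $q<\alpha/s$ let
\[
P_s(q)=\argmax_{y\geq-1/s}\{U(y)-s^{-2}A(sy)+qy\}.
\]
Since $\theta=s^{\alpha-2}$, we have
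\[
F_\theta(sy)-zsy=\theta+s^\alpha\big[U(y)-s^{-2}A(sy)+(\alpha/s-zs^{1-\alpha})y\big].
\]
Let $\lambda$ be the multiplier in Lemma \ref{lem:basic}, and put $\nu=\alpha/s-\lambda s^{1-\alpha}$. Then
\[
w\in P_s(q(\nu)),\qquad q(\nu):=\frac{\alpha(1-L)}s+\nu L,\qquad\bE[Lw]=\frac bs\to0 .
\]

\emph{Step 1: a bound for $P_s$.} Let $y\in P_s(q)$ and $\Lambda=1-sq/\alpha>0$. Then $y\notin\{0,-1/s\}$, and the first-order condition reads
\begin{equation}\label{eq:foc3}
\frac{A'(sy)}s=U'(y)+q,\qquad\text{equivalently}\qquad(1+sy)^{\alpha-1}+\frac s\alpha U'(y)=\Lambda .
\end{equation}
If $y<0$, then $A'(sy)\leq2\kappa sy$, so $2\kappa|y|\leq|q|$. Suppose that $y\geq1$. The function $A'$ is increasing and concave with $A'(0)=0$, so
\[
A'(1)\min\{y,1/s\}\leq A'(sy)/s\leq\alpha+|q| .
\]
The second form of \eqref{eq:foc3} gives $\Lambda\leq2(sy)^{\alpha-1}$, that is, $sy\leq(2/\Lambda)^{1/(1-\alpha)}$. Since $y=\min\{y,1/s\}\max\{1,sy\}$, we conclude in all cases that
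\begin{equation}\label{eq:Psbound}
|y|\leq C(1+|q|)\big(1+\Lambda^{-1/(1-\alpha)}\big).
\end{equation}

\emph{Step 2: bounded trial multipliers.} Let $\nu'$ be any sequence of numbers with a finite limit $\nu_0$. For $q=q(\nu')$ we have $\Lambda=(1-s\nu'/\alpha)L$, which eventually lies in $[L/2,2L]$. Also $|q(\nu')|\leq Ce^{C|N|}$ and $q(\nu')\to\alpha\phi a_0N+\nu_0$ pointwise. By \eqref{eq:Psbound}, any selection from $P_s(q(\nu'))$ is bounded by $Ce^{C|N|}$. Since $s^{-2}A(sy)\to\kappa y^2$ locally uniformly, its pointwise limit points lie in $P(\alpha\phi a_0N+\nu_0)$.

\emph{Step 3: the true multipliers are bounded.} By Lemma \ref{lem:P}, there is $\bar\nu>|q_*|$ with
\[
\bE[P(\alpha\phi a_0N-\bar\nu)]<0<\bE[P(\alpha\phi a_0N+\bar\nu)].
\]
By Step 2, $\bE[L\,P_s(q(\pm\bar\nu))]$ converge to these two numbers. The correspondence $P_s$ is nondecreasing and $\bE[Lw]\to0$, so eventually $|\nu|\leq\bar\nu$. Now \eqref{eq:foc3} and \eqref{eq:Psbound} give \eqref{eq:foc2} and both bounds in the lemma.

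\emph{Step 4: the limit.} Pass to a subsequence along which $\nu\to\nu_0$ and, by Helly's theorem, $w$ converges pointwise. The limit is a nondecreasing function of $N$ with mean zero and with values in $P(\alpha\phi a_0N+\nu_0)$. If $a_0>0$, it is $w^{a_0}$ by definition. If $a_0=0$, then $\nu_0=q_*$ because $0\notin P(\nu_0)$, and the limit is $w^0$. As the limit does not depend on the subsequence, $w\to w^{a_0}$ in probability. By domination the convergence holds in every norm $\|\cdot\|_j$.

Finally, let $a_i\to a_0$ in $[0,\infty)$. By what we have proved, there are pairs $(\tau_i,\theta_i)$ with $s<1/i$, $|a-a_i|<1/i$ and $\|w-w^{a_i}\|_j<1/i$. Along these pairs $\|w-w^{a_0}\|_j\to0$. Hence $\|w^{a_i}-w^{a_0}\|_j\to0$.
\end{proof}

\section{Proof of Lemma \ref{lem:wealth}}\label{app:wealth}

By independence, $\bE[(X^\tau_{n\tau})^\alpha]=x^\alpha\prod_{i<n}\gamma^\alpha\xi_\tau(\theta^\tau_i)$. In part 1 each factor is at most $1-c$, by Proposition \ref{prop:bounded}. In part 2 each factor is at least $1-C\tau$, by the monotonicity of $\xi_\tau$ and Proposition \ref{prop:diff}. For $n\tau\leq t\leq(n+1)\tau$, \eqref{eq:merton} gives
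\[
e^{-|h|\tau}\,\bE[(X^\tau_{(n+1)\tau})^\alpha]\leq\bE[(X^\tau_t)^\alpha]\leq e^{|h|\tau}\,\bE[(X^\tau_{n\tau})^\alpha].
\]
Parts 1 and 2 follow.

For part 3 we use the following case of the functional central limit theorem \cite[Theorem 7.1.4]{EK86}. Consider a triangular array of independent random vectors. Suppose that the partial sums of the means and of the covariance matrices converge uniformly to continuous functions, and that the sum of the fourth moments tends to zero. Then the partial sum process converges in law to the continuous Gaussian process with independent increments that has these means and covariances.

Let $\eta_n$ be the variable replicated in period $n$, and let $\Delta B_n$ be the increment of $B$ over that period. The pairs $(\Delta B_n,\eta_n)$ are independent. Evaluate $p$ and $v$ at $\vt(n\tau)$. By Proposition \ref{prop:diff}, uniformly for $n\tau\leq t_0$,
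\begin{gather*}
\bE[\eta_n]=\tau(r-g+\phi p+o(1)),\qquad\bE[\eta_n\Delta B_n]=\tau(p+o(1)),\\
\bE[\eta_n^2]=\tau(p^2+v^2+o(1)),\qquad\bE[|\eta_n|^j]=O(\tau^{j/2})\quad\text{for each }j\geq1 .
\end{gather*}
Hence the partial sums of $(\Delta B_n,\eta_n)$ converge in law to
\[
\Big(B_t,\ \int_0^t(r-g+\phi p)\rd t'+\int_0^tp\rd B+\int_0^tv\rd B^\perp\Big).
\]
The same estimates show that $\sum|\eta_n|^3\to0$ in probability, and that the partial sums of $\eta_n^2$ converge uniformly in probability to $\int_0^t(p^2+v^2)\rd t'$. We have
\[
\log X^\tau_{n\tau}=\log x+gn\tau+\sum_{i<n}\log(1+\eta_i).
\]
Expanding the logarithm shows that $(B,X^\tau)$, sampled at the evaluation dates, converges in law to $(B,X)$ with $X$ as in \eqref{eq:sde}.

It remains to control wealth within the periods. Let $L_n$ be the copy of $L$ for period $n$, and let $\rd\bQ_n=L_n\rd\mathbb P$. For $t$ in period $n$,
\[
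\frac{X^\tau_t}{X^\tau_{n\tau}}=\gamma e^{-r((n+1)\tau-t)}\big(1+\bE^{\bQ_n}[\eta_n\mid\cF_t]\big).
\]
Let $\eta_n^*$ be the supremum of $|\bE^{\bQ_n}[\eta_n\mid\cF_t]|$ over the period. The Cauchy--Schwarz and Doob inequalities give
\[
\bE[(\eta_n^*)^4]\leq\bE[L_n^{-1}]^{1/2}\,\bE^{\bQ_n}[(\eta_n^*)^8]^{1/2}\leq C\,\bE[L_n\eta_n^8]^{1/2}\leq C\tau^2 .
\]
There are $O(1/\tau)$ periods before $t_0$, so $\max_{n\tau\leq t_0}\eta_n^*\to0$ in probability. The processes $(B,X^\tau)$ and their sampled versions therefore have the same limit. \qed

\end{document}
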